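# Individual versus collective retrieval in dense associative memories with noisy learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense associative memory with $p$-neuron interactions and $K\sim N$ imperfectly learnt patterns withstands noise of order $N^{(p-2)/4}$. We ask whether, when the network ceases to retrieve, the patterns have really disappeared from its synapses. They have not. For every even $p\ge4$ and every load $\alpha=\lim K/N\in(0,\infty)$, we compute the mutual information between the patterns and the Hamiltonian, and the exact noise level up to which some decoder can recover them. We also find the exact level up to which the network, in equilibrium at its best temperature, is magnetized along a pattern. The first level is strictly larger than the second, and strictly smaller than that of the dual Boltzmann machine. There is thus a window of noise in which the memories can be decoded together, although the Gibbs measure misses all of them at every temperature.

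## I. Introduction

An associative memory encodes a set of patterns in its couplings and recalls them one at a time, by relaxing towards configurations of low energy. With $p$-neuron interactions, $N$ neurons can hold of order $N^{p-1}$ patterns [1]. At lower load, the spare connections protect the patterns against noise.

Agliari and De Marzo [2] quantified this protection for three kinds of synaptic noise. In their *noisy learning* model, Gaussian noise of amplitude $\omega$ corrupts the weights of a restricted Boltzmann machine (RBM), and the memory is obtained by integrating out the hidden layer. For $K=N^a$, their signal-to-noise analysis gives the tolerance $N^{(p-2)/4}$ if $a\le1$ and $N^{(p-1-a)/4}$ if $a>1$. At the crossover $a=1$, replica-symmetric phase diagrams are available for versions of the model with $p=4$ [3,4].

These works describe what the network does, and leave open what its couplings contain. The difference matters here because integrating out a Gaussian hidden layer forgets a $K\times K$ rotation. At $a=1$ this rotation has of order $N^2$ parameters, as do the patterns. A network recalling one pattern must find one direction in the hidden layer. A decoder seeking all the patterns can also use the fact that their directions are orthogonal. We show that this advantage shifts the threshold, and we compute the shift.

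The resulting inference problem is a spiked tensor model with rank proportional to $N$. Such models are solved at rank one [5,6] and at any fixed rank [7], and matrix models are solved at slowly growing rank [8,9]. For symmetric models with independent entries the answer reduces to the rank-one formula, under the hypotheses of [9,10]; here that reduction fails. At extensive rank, the mutual information is known for the denoising of rotationally invariant matrices [11], which serves as the endpoint of our argument. We use adaptive interpolation [6,12]. The new ingredient is a concentration estimate for an overlap matrix of extensive size, whose counterpart at fixed size is in [13].

In Sec. II we define the model and three notions of tolerance. In Sec. III we find *i.* the threshold for decoding the Hamiltonian, *ii.* the threshold for equilibrium retrieval, and *iii.* the strict ordering of the thresholds. Sec. IV contains our conclusions. The two longer proofs are in the Appendices.

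## II. Three notions of tolerance

Fix $p=2q$ with $q\ge2$. The patterns $\xi^1,\dots,\xi^K$ are the rows of a uniformly random matrix $\xi\in\{\pm1\}^{K\times N}$. The letters $A,B$ denote $q$-element sets of neurons; there are $D=\binom Nq$ of them, and we write $\sigma_A=\prod_{i\in A}\sigma_i$. Following [2], the RBM weights, the couplings and the Hamiltonian are

$$
\eta^\mu_A=\xi^\mu_A+\omega W_{\mu A},\qquad J_{AB}=\sum_{\mu=1}^K\eta_A^\mu\eta_B^\mu,\qquad H(\sigma)=-\frac1{2\omega^2D}\sum_{A\cap B=\emptyset}J_{AB}\,\sigma_A\sigma_B .
$$

Here and below, $W,W',\dots$ have independent standard Gaussian entries. The prefactor in $H$ only fixes the unit of temperature. We work on the critical scale of [2]:

$$
K/N\to\alpha\in(0,\infty),\qquad \omega^2=\frac{D}{\lambda N},\qquad \lambda>0 .
$$

Smaller $\lambda$ means more noise. There are three natural ways to look for the patterns.

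(i) *Read the RBM weights.* This gives $K$ independent rank-one problems.

(ii) *Read the Hamiltonian.* A decoder is given the function $H$ and returns configurations $\sigma^1,\dots,\sigma^K$. Since $H$ does not label the patterns, its score is

$$
\mathcal Q=\max_{\pi\in S_K}\frac1K\sum_\mu\big|m_\mu(\sigma^{\pi(\mu)})\big|,\qquad m_\mu(\sigma)=\frac{\xi^\mu\cdot\sigma}{N}.
$$

(iii) *Let the network relax.* We sample from the Gibbs measure $G_\beta\propto e^{-\beta H}$ and ask whether some Mattis magnetization $m_\mu$ is macroscopic. The measure $G_\infty$ is uniform on the ground states.

The three answers have a common form. For a standard Gaussian $z$, let

$$
\psi(r)=\mathbb E\ln\cosh(r+\sqrt r z)-\frac r2,\qquad \psi^*(m)=\sup_{r\ge0}\Big[\frac{rm}2-\psi(r)\Big].
$$

Let $\rho_s$ be the free convolution of $\frac12(\delta_{\sqrt s}+\delta_{-\sqrt s})$ with the semicircle law of variance one, and let $\Sigma(\rho)=\iint\ln|x-x'|\,d\rho(x)\,d\rho(x')$. To the three readouts we attach the functions

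$$
\phi_R(y)=\frac y2,\qquad \phi_H(y)=\frac y2-\alpha\Big[\Sigma(\rho_{y/\alpha})+\frac14\Big],\qquad \phi_G(y)=\frac y2-\frac\alpha2\ln\Big(1+\frac y\alpha\Big).
$$

For $\bullet\in\{R,H,G\}$ we set

$$
\mathcal F_\bullet(\lambda,h)=\max_{0\le m\le1}\Big[\phi_\bullet(\lambda m^q)+\frac{hm}2-\psi^*(m)\Big],\qquad \lambda_\bullet=\sup\{\lambda:\mathcal F_\bullet(\lambda,0)=0\}. \tag{1}
$$

The corresponding tolerance is $\omega\simeq N^{(p-2)/4}/\sqrt{q!\,\lambda_\bullet}$. Readout (i) is known [5,12]: $I(\xi;\eta)/(KN)\to\phi_R(\lambda)-\mathcal F_R(\lambda,0)$, and its recovery threshold is $\lambda_R$.

We need a little more notation. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean or Frobenius norm and product. Constants $c,C>0$ do not depend on $N$. Let $u(\sigma)=D^{-1/2}(\sigma_A)_A$, and let $U$ have rows $u(\xi^\mu)$, so that

$$
Y:=\eta/\omega=\sqrt{\lambda N}\,U+W .
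$$

Comparing sampling with and without replacement gives

$$
\big|u(\sigma)\cdot u(\sigma')-(\sigma\cdot\sigma'/N)^q\big|\le q^2/N. \tag{2}
$$

For a suitable $C_0=C_0(\alpha)$, the event $\mathcal S=\{\|\xi\|_{\rm op}\le C_0\sqrt N\}$ has probability tending to one. On this event,

$$
\sum_\mu m_\mu(\sigma)^2\le C_0^2\quad\text{for all }\sigma. \tag{3}
$$

## III. The $p$-neuron model at linear load

### A. Collective retrieval

**Theorem 1.**

1. $I(\xi;H)/(KN)\to\phi_H(\lambda)-\mathcal F_H(\lambda,0)$.
2. If $\lambda<\lambda_H$, every decoder has $\mathbb E\mathcal Q\to0$. If $\lambda>\lambda_H$, a sample from the posterior of $\xi$ given $H$ has $\liminf\mathbb E\mathcal Q>0$.
3. Suppose that a cue $\sqrt h\,\xi+W''$ is also given, where $h>0$, and that the maximizer $m$ in $\mathcal F_H(\lambda,h)$ is unique. Then the minimum mean-square error per entry of $\xi$ tends to $1-m$.

The Hamiltonian displays only a symmetrized part of $J$. The following lemma, proved in Appendix B, shows that this loses nothing.

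**Lemma 1.** For large $N$, the function $H$ almost surely determines $J$.

Let $O$ be an independent Haar orthogonal matrix and put $X=OY$. Then $J=\omega^2X^{\mathsf T}X$, and the law of $X$ given $(\xi,Y)$ depends only on $J$. Observing $H$ is therefore equivalent to observing $X$. Moreover, $OW$ is standard Gaussian and independent of $(O,\xi)$.

We will need a slightly more general model. Let $\xi$ have $L$ rows, and let $O$ be uniform among the $K\times L$ matrices with orthonormal columns. Consider the data $\mathcal D=(X,X',X'')$, where

$$
X=\sqrt{tN}\,OU+W,\qquad X'=\sqrt{aN}\,O+W',\qquad X''=\sqrt h\,\xi+W''. \tag{4}
$$

Let $\ell$ be the density of $\mathcal D$ with respect to the standard Gaussian law, and define the free energy

$$
F_N(t,a,h)=\frac{\mathbb E\ln\ell}{LN}=\frac{t+a+h}2-\frac{I(O,\xi;\mathcal D)}{LN}.
$$

Write $(O',\xi')$ for a posterior replica, $U'$ for its matrix of tensors, $R=UU'^{\mathsf T}$, and $\hat\xi=\mathbb E[\xi|\mathcal D]$. The I-MMSE identity [14] gives

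$$
2\partial_tF_N=\frac{\mathbb E\langle O^{\mathsf T}O',R\rangle}L,\qquad 2\partial_aF_N=\frac{\mathbb E\operatorname{tr}O^{\mathsf T}O'}L,\qquad 2\partial_hF_N=\frac{\mathbb E\|\hat\xi\|^2}{LN}=:m_N. \tag{5}
$$

Each of these is the normalized mean square of a posterior mean. It therefore lies in $[0,1]$ and is nondecreasing in $t$, $a$ and $h$. Appendix A proves the following formula.

**Proposition 1.** $F_N(\lambda,0,h)$ converges to $\mathcal F_H(\lambda,h)$ if $L=K$, and to $\mathcal F_G(\lambda,h)$ if $L$ is fixed.

*Proof of Theorem 1.* Take $L=K$. Part 3 follows from (5), because derivatives of convergent convex functions converge wherever the limit is differentiable.

For part 1, write $I(\xi;X)=I(O,\xi;X)-I(O;X|\xi)$. The first term is $KN[\lambda/2-\mathcal F_H(\lambda,0)+o(1)]$.

Given $\xi$, the observation $X$ is equivalent to $\sqrt{\lambda N}\,OP+W'$ with $P=(UU^{\mathsf T})^{1/2}$. We have

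$$
\mathbb E\|P-\mathrm{Id}\|^2\le\mathbb E\|P^2-\mathrm{Id}\|^2=K(K-1)/D=O(1).
$$

Along a path of signals $s_\tau$, the relative entropy of $s_\tau+W'$ with respect to $W'$ has derivative $\mathbb E\langle\dot s_\tau,\mathbb E[s_\tau|s_\tau+W']\rangle$. Replacing $P$ by $\mathrm{Id}$ thus changes it by $O(N\sqrt K)$ on average. Lemma 4 in Appendix A now gives $I(O;X|\xi)=KN[\lambda/2-\phi_H(\lambda)+o(1)]$, which proves part 1.

Next let $\lambda<\lambda_H$. The function $\phi_H$ is strictly increasing (Sec. III C), so $m=0$ is the only maximizer at $h=0$. Hence $\mathcal F_H(\lambda,h)=o(h)$, and convexity gives

$$
\lim_{\delta\to0}\limsup_N\,m_N(\lambda,0,\delta)=0 .
$$

Let $T$ consist of the output of the decoder and the signed permutation that best matches it to $\xi$. Then $I(\xi;T|X)\le\ln(2^KK!)=o(KN)$. Also $\mathbb E[\xi|X]=0$ by symmetry. By Cauchy–Schwarz and Lemma 2 in Appendix A,

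$$
(\mathbb E\mathcal Q)^2\le\frac{\mathbb E\|\mathbb E[\xi|X,T]\|^2}{KN}\le m_N(\lambda,0,\delta)+o(1).
$$

Thus $\mathbb E\mathcal Q\to0$.

Finally let $\lambda>\lambda_H$. Convexity in $t$ gives $\partial_tF_N\ge F_N/\lambda\ge c$ at $(\lambda,0,0)$. We have $\|O^{\mathsf T}O'\|=\sqrt K$ and $|\langle O^{\mathsf T}O',R\rangle|=|\langle OU,O'U'\rangle|\le K$. So (5) implies $\mathbb E[\|R\|^2;\,\xi,\xi'\in\mathcal S]\ge cK$.

Form a bipartite graph by joining $\mu$ to $\nu$ when $|m_\mu(\xi'^\nu)|>\epsilon$, and let $n$ be its number of edges. When $\xi,\xi'\in\mathcal S$, (2) and (3) give $\|R\|^2\le C\epsilon^2K+2n+C$, and all degrees are at most $C_0^2/\epsilon^2$. For small $\epsilon$ the graph therefore contains a matching of expected size at least $cK$. This proves part 2. ∎

### B. Individual retrieval

**Theorem 2.** Let $\Omega_\epsilon=\{\sigma:\max_\mu|m_\mu(\sigma)|\ge\epsilon\}$.

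1. If $\lambda<\lambda_G$, then $G_\beta(\Omega_\epsilon)\to0$ in probability for every $\beta\in(0,\infty]$ and every $\epsilon\in(0,1)$.
2. If $\lambda>\lambda_G$ and $\beta=\lambda/(\lambda+\alpha)$, then $G_\beta(\Omega_\epsilon)\to1$ in probability for some $\epsilon>0$.

The temperature in part 2 plays the role of a Nishimori temperature [15]; see [16] for its use in teacher-student dense networks. Part 1 uses the idea of quiet planting [17].

*Proof.* We first restore the self-interactions. With probability tending to one, uniformly in $\sigma$,

$$
-H(\sigma)=\tfrac12\|Yu(\sigma)\|^2-K/2+O(\sqrt N). \tag{6}
$$

Indeed, the terms omitted from $H$ are $\frac12\sum_\mu Y_\mu\cdot MY_\mu$, where $M_{AB}=\sigma_A\sigma_B\mathbf 1_{A\cap B\ne\emptyset}/D$. This matrix has trace one, and both $\|M\|_{\rm op}$ and $\|M\|^2$ are at most $q^2/N$. By the Hanson–Wright inequality and a union bound over $\sigma$, the part quadratic in $W$ is $K/2+O(\sqrt N)$. The part linear in $W$ has bounded variance, so it is uniformly $O(\sqrt N)$. Conditioning on $|A\cap B|$ and arguing as in (2) gives $|U_\mu\cdot MU_\mu|\le C(m_\mu^2+1/N)/N$. The remaining part is then $O(1)$ by (3).

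All comparisons below are at exponential order $N$, so the error in (6) is harmless. For $T\subset[K]$, let $c_T(\sigma)\in\mathbb R^K$ have entries $u(\xi^\mu)\cdot u(\sigma)\mathbf 1_{\mu\in T}$. For a set of configurations $\Omega$ depending only on $\xi$, put

$$
\Gamma_T(\lambda,\Omega)=\frac1{\beta N}\ln\sum_{\sigma\in\Omega}\exp\Big(\frac\beta2\big\|\sqrt{\lambda N}\,c_T(\sigma)+Wu(\sigma)\big\|^2\Big),
$$

with the limiting value at $\beta=\infty$. We omit $\Omega$ when it is the whole cube, and we set $\gamma_N=\mathbb E\Gamma_\emptyset$. We use three facts.

(a) *Concentration.* We have $\|\nabla_W(N\Gamma_T)\|\le\sqrt{2N\Gamma_T}$, so $\sqrt{2N\Gamma_T}$ is 1-Lipschitz in $W$. If $|T|$ is fixed or $\xi\in\mathcal S$, fixed deviations of $\Gamma_T$ from $\mathbb E_W\Gamma_T$ therefore have probability at most $Ce^{-cN}$. For fixed $|T|$, flipping one pattern entry changes $\mathbb E_W\Gamma_T(\lambda)$ by $O(1/N)$. By McDiarmid's inequality, this quantity concentrates at the same rate.

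(b) *Monotonicity.* Expand the square in $\Gamma_T$. The expectation over $W$ is an even convex function of the coefficient of each cross term $c_{T,\mu}(Wu)_\mu$, so it is nondecreasing in the modulus of that coefficient. It follows that $\mathbb E_W\Gamma_T$ increases with $T$ and that, for $\lambda'>\lambda$,

$$
\mathbb E_W\Gamma_T(\lambda,\Omega)\le\mathbb E_W\Gamma_T(\lambda')-\frac{\lambda'-\lambda}2\min_\Omega\|c_T\|^2 .
$$

(c) *Truncation.* With probability tending to one, $\xi\in\mathcal S$ and $\max_\sigma\|Wu(\sigma)\|\le C\sqrt N$. By (2) and (3), the entries of $c_{[K]}(\sigma)$ with $|m_\mu(\sigma)|\le\tau$ then have total norm at most $C_0\tau+o(1)$. Deleting any of them changes the energy of $\sigma$ by at most $C\tau N$. At most $L=\lceil C_0^2/\tau^2\rceil$ entries have $|m_\mu(\sigma)|>\tau$.

For part 1, choose $\lambda<\lambda'<\lambda_G$ and $\tau<\epsilon$, and let $|T|=L$. By rotation invariance, $\Gamma_T(\lambda')$ is distributed as a function of $X$ in (4) at $t=\lambda'$. The same function at $t=0$ is $\Gamma_\emptyset$. By Proposition 1, the relative entropy between these two laws of $X$ is $o(N)$.

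The event that this function exceeds $\gamma_N+\tau$ has probability at most $Ce^{-cN}$ at $t=0$. By the entropy inequality, it has probability $o(1)$ at $t=\lambda'$. Fact (a) then gives $\mathbb E\Gamma_T(\lambda')\le\gamma_N+\tau+o(1)$.

Apply (a) and (b) to the sets $\{\max_{\mu\in T}|m_\mu|\ge\epsilon\}$, and take a union bound over the at most $K^L$ choices of $T$. Together with (c), this yields, with probability tending to one,

$$
\Gamma_{[K]}(\lambda,\Omega_\epsilon)\le\gamma_N+C\tau-\tfrac12(\lambda'-\lambda)\epsilon^p .
$$

On the other hand, (a) and (b) give $\Gamma_{[K]}(\lambda)\ge\gamma_N-\tau$. Taking $\tau$ small proves part 1.

For part 2, let $\ell_t$ be the density of $X$ in (4) with $L=1$. Average it over $t=\lambda\chi_K^2/(\alpha N)$, where $\chi^2_K$ is a chi-square variable. This makes the hidden vector $\sqrt{tN}\,O$ Gaussian, and therefore

$$
\mathbb E_t\,\ell_t(X)=(1-\beta)^{K/2}\,2^{-N}\sum_\sigma e^{\beta\|Xu(\sigma)\|^2/2}.
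$$

The variable $t$ concentrates at $\lambda$. Near $\lambda$, the function $N^{-1}\ln\ell_t$ is Lipschitz in $t$, with a constant of bounded mean. Proposition 1 thus gives

$$
\beta\,\mathbb E\Gamma_{\{1\}}(\lambda)\ge\ln2-\frac\alpha2\ln(1-\beta)+\mathcal F_G(\lambda,0)-o(1).
$$

Jensen's inequality gives $\beta\gamma_N\le\ln2-\frac\alpha2\ln(1-\beta)+o(1)$. By (a) and (b), it follows that $\Gamma_{[K]}(\lambda)\ge\gamma_N+\mathcal F_G(\lambda,0)/\beta-o(1)$ in probability. By (c), $\Gamma_{[K]}(\lambda,\Omega_\epsilon^c)\le\gamma_N+C\epsilon$. Since $\mathcal F_G(\lambda,0)>0$, taking $\epsilon$ small proves part 2. ∎

### C. Comparison of the thresholds

**Theorem 3.** For every even $p\ge4$ and every $\alpha\in(0,\infty)$,

$$
0<\lambda_R<\lambda_H<\lambda_G<\infty .
$$

At $\lambda_H$ and at $\lambda_G$, the corresponding maximizer in (1), with $h=0$, jumps away from zero. For $p=4$ we have $\lambda_R=1/2$ and, as $\alpha\to0$,

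$$
\lambda_H-\frac12\sim\frac12\Big(\alpha\ln\frac1\alpha\Big)^{1/3},\qquad \lambda_G-\frac12\sim\frac12\Big(2\alpha\ln\frac1\alpha\Big)^{1/3}.
$$

*Proof.* We first show that

$$
0<\phi_G(y)<\phi_H(y)<\phi_R(y)\quad\text{and}\quad\phi_H(y)\le \frac{y^2}{2\alpha}\qquad(y>0). \tag{7}
$$

The law $\rho_s$ has variance $1+s$ and fourth moment $2(1+s)^2-s^2$, so it is not a semicircle law. Among centered laws of given variance, the semicircle is the unique maximizer of $\Sigma$ [18]. Hence $\Sigma(\rho_s)+\frac14<\frac12\ln(1+s)$, which means $\phi_G<\phi_H$. In particular $\phi_H$, which is convex by Lemma 4 and vanishes at zero, is strictly increasing.

For Haar orthogonal $O$, the odd moments of $\operatorname{tr}O$ vanish. The even moments are dimensions of spaces of invariants spanned by pairings, so they are at most the Gaussian moments. Bounding the relative entropy of $X'$ by the logarithm of the second moment of its density gives

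$$
KN\,F_N(0,y,0)\le\ln\mathbb E\,e^{Ny\operatorname{tr}O}\le N^2y^2/2 .
$$

By Lemma 4, this is the last bound in (7). It makes $y/2-\phi_H(y)$ positive for small $y$. This difference is a limit of mutual informations and is nondecreasing in $y$, which completes (7).

Next, $2\psi'(r)=\mathbb E\tanh(r+\sqrt rz)$. This is less than $r$ for $r>0$, because $\tanh(r+x)-\tanh x<r$. It equals $r-r^2+O(r^3)$ near zero. Therefore

$$
\psi^*(m)>\frac{m^2}4\quad(m>0),\qquad \psi^*(m)=\frac{m^2}4+\frac{m^3}6+O(m^4). \tag{8}
$$

Thus $\lambda_R\ge1/2$, with equality for $q=2$. Also $\lambda_G<\infty$, since $\psi^*(1)=\ln2$.

For $\bullet\in\{H,G\}$, (7) and (8) show that the maximizers stay away from zero as $\lambda\downarrow\lambda_\bullet$. Hence some $m>0$ satisfies $\phi_\bullet(\lambda_\bullet m^q)=\psi^*(m)$. Replacing $\phi_\bullet$ by the next larger function in (7) makes the bracket in (1) positive at this $m$, and it stays positive for slightly smaller $\lambda$. This proves both strict inequalities between the thresholds.

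Finally let $q=2$, and write $\phi_\bullet(y)=y/2-\alpha\iota(y/\alpha)$. The function $\iota$ is concave and positive on $(0,\infty)$, and $\iota(s)=\kappa\ln s+O(1)$ at infinity. For $G$ we have $\kappa=1/2$. For $H$ we have $\kappa=1/4$, because $\rho_s$ is supported within distance 2 of $\pm\sqrt s$ and has density at most $1/\pi$ [19].

For $\lambda\in[1/2,1]$, the condition $\mathcal F_\bullet(\lambda,0)>0$ reads

$$
\lambda-\frac12>\inf_{0<m\le1}\Big[\frac{2\psi^*(m)}{m^2}-\frac12+\frac{2\alpha}{m^2}\,\iota\Big(\frac{\lambda m^2}\alpha\Big)\Big].
$$

The choice $m=\alpha^{1/3}$ shows that the infimum tends to zero with $\alpha$. This forces $m\to0$ and $m^2/\alpha\to\infty$. In that range the bracket equals $(1+o(1))[m/3+2\kappa\alpha m^{-2}\ln(m^2/\alpha)]$, uniformly in $\lambda$. Its minimum is asymptotic to $m/2$ with $m^3=4\kappa\alpha\ln(1/\alpha)$, as claimed. ∎

## IV. Conclusions

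On the scale $\omega\sim N^{(p-2)/4}$, noisy learning has three distinct tolerances. For $\lambda_R<\lambda<\lambda_H$, the patterns can be recovered from the Boltzmann machine but not from its dual memory, although the two are thermodynamically equivalent. For $\lambda_H<\lambda<\lambda_G$, they can be recovered from the Hamiltonian, although its ground states and its Gibbs samples have vanishing overlap with every pattern.

The factor two in Theorem 3 has a simple meaning. A collection of $K$ unrelated hidden directions has about $K^2$ parameters, while an orthonormal frame has about $K^2/2$.

Three limitations should be noted. The collective decoder is a posterior sample, and we make no claim that it is efficient. Lemma 1 uses exact knowledge of $H$, although it is not needed when $J$ is given. Finally, Theorem 2 concerns equilibrium, so it does not exclude metastable retrieval states reached from an input that is already close to a pattern.

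## Appendix A: The free energy

We prove Proposition 1. Throughout, either $L=K$ or $L$ is fixed. For $\delta>0$ we put

$$
\Delta=m_N(t,a,h+\delta)-m_N(t,a,h).
$$

### 1. Side information

**Lemma 2.** For any random variable $T$,

$$
\mathbb E\big\|\mathbb E[\xi|\mathcal D,T]-\hat\xi\big\|^2\le LN\Delta+\frac2\delta\,I(\xi;T|\mathcal D).
$$

*Proof.* Let $V=\sqrt\delta\,\xi+\widetilde W$ with fresh noise. Observing $(\mathcal D,V)$ amounts to raising $h$ by $\delta$. The I-MMSE identity and the chain rule give

$$
\frac\delta2\operatorname{mmse}(\xi|\mathcal D,V)\le I(\xi;V|\mathcal D)\le I(\xi;T|\mathcal D)+\frac\delta2\operatorname{mmse}(\xi|\mathcal D,T).
$$

The left side of the claim equals $\operatorname{mmse}(\xi|\mathcal D)-\operatorname{mmse}(\xi|\mathcal D,T)$, while $LN\Delta=\operatorname{mmse}(\xi|\mathcal D)-\operatorname{mmse}(\xi|\mathcal D,V)$. ∎

### 2. The overlap matrix

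We now condition the prior of $\xi$ on $\mathcal S$. This changes $F_N$ by $o(1)$, locally uniformly. Indeed, revealing $\mathbf 1_{\mathcal S}$ changes the mutual information by at most $\ln2$, and the information conditional on $\mathcal S^c$ is at most $LN(t+a+h)/2$.

Equation (5) and Lemma 2 remain valid for the conditioned prior. The model is still invariant under relabelling the patterns. It is also invariant under negating $\xi^\mu$ while multiplying column $\mu$ of $O$ by $(-1)^q$. Consequently

$$
\mathbb E\,\hat\xi\hat\xi^{\mathsf T}=Nm_N\,\mathrm{Id}. \tag{9}
$$

**Lemma 3.** The function $L^{-1}\mathbb E\|R-m_N^q\,\mathrm{Id}\|^2$ of $(t,a,h)$ tends to zero in $L^1$ on bounded sets.

*Proof.* Let $r=\xi\xi'^{\mathsf T}/N$ and $Z=r-m_N\mathrm{Id}$. When $L=K$, the quantity $\|Z\|^2/L$ need not be small. Since $q\ge2$, however, it suffices to control the large entries of $Z$, and their positions carry little information.

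Fix $\epsilon>0$. By (3), each row and column of $Z$ has norm at most $C_0+1$. It therefore has at most $d=\lceil(C_0+1)^2/\epsilon^2\rceil$ entries exceeding $\epsilon$ in modulus. Define

$$
E_{\mu\nu}=d^{-1}\operatorname{sign}(Z_{\mu\nu})\,\mathbf 1_{|Z_{\mu\nu}|>\epsilon}.
$$

The absolute row and column sums of $E$ are at most one, so $\|E\|_{\rm op}\le1$. Moreover, $E$ takes at most $(2L+1)^{dL}=e^{o(LN)}$ values. By (2),

$$
\|R-m_N^q\,\mathrm{Id}\|^2\le C\epsilon^2L+Cd\,\langle E,Z\rangle+CL^2/N^2. \tag{10}
$$

*Step 1: replacing the replicas by their mean.* The replica $\xi'$ is independent of $\xi$ given $\mathcal D$, so $I(\xi;\xi',E|\mathcal D)=o(LN)$. Lemma 2 with $T=(\xi',E)$ and Cauchy–Schwarz give

$$
\mathbb E\langle E\xi',\xi-\hat\xi\rangle\le LN\big(\sqrt\Delta+o(1)\big).
$$

Lemma 2 applied to $\xi'$, with $T=E$, gives the same bound for $\mathbb E\langle E^{\mathsf T}\hat\xi,\xi'-\hat\xi\rangle$. Setting $\hat Z=\hat\xi\hat\xi^{\mathsf T}/N-m_N\mathrm{Id}$, we obtain

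$$
\mathbb E\langle E,Z\rangle\le\mathbb E\langle E,\hat Z\rangle+2L\sqrt\Delta+o(L). \tag{11}
$$

*Step 2: probing the mean.* To each possible value of $E$ associate the matrix $M=\frac12\mathrm{Id}+\frac14(E+E^{\mathsf T})$, which satisfies $0\preceq M\preceq\mathrm{Id}$. For a fixed such $M$, add the fresh observation $V_M=\sqrt\delta\,M^{1/2}\xi+\widetilde W$. Let $\ell_M$ be the density of $(\mathcal D,V_M)$, and set $\Lambda_M=\mathbb E[\ln\ell_M-\ln\ell\,|\,\mathcal D]$.

This is the relative entropy of the conditional law of $V_M$ with respect to the standard Gaussian. It is at least half the squared norm of the conditional mean:

$$
\Lambda_M\ge\frac\delta2\langle M,\hat\xi\hat\xi^{\mathsf T}\rangle .
$$

On the other hand, $V_M$ is a degraded version of $\sqrt\delta\,\xi+\widetilde W$. The I-MMSE identity and (9) at $h+\delta$ give

$$
\mathbb E\Lambda_M\le\frac\delta2N(m_N+\Delta)\operatorname{tr}M .
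$$

Now $\langle E,\hat Z\rangle=2\langle M,\hat Z\rangle-\operatorname{tr}\hat Z$ and $\mathbb E\operatorname{tr}\hat Z=0$. Combining the two bounds and using Jensen's inequality yields

$$
\mathbb E\langle E,\hat Z\rangle\le2L\Delta+\frac4{\delta N}\,\mathbb E\max_M\big(\ln\ell_M-\mathbb E\ln\ell_M\big). \tag{12}
$$

*Step 3: uniform concentration.* We show that the expected maximum in (12) is $o(LN)$. The density $\ell_M$ is an average of exponentials over $(O',\xi')$ with $\xi'\in\mathcal S$. The true pair $(O,\xi)$ enters each exponent through

$$
tN\langle O^{\mathsf T}O',R\rangle+aN\langle O,O'\rangle+\langle\xi,(h\,\mathrm{Id}+\delta M)\xi'\rangle .
$$

For any $\xi$, even outside $\mathcal S$, every row of $r$ has norm at most $C_0$. In particular $\|R\|\le C\sqrt L$. Thus $\ln\ell_M$ is $CN\sqrt L$-Lipschitz in $O$. It is also $C\sqrt{LN}$-Lipschitz in the Gaussian noise.

Flipping $\xi_i^\mu$ affects only row $\mu$ of $R$, and changes $R_{\mu\nu}$ by at most $(2q/N)(|r_{\mu\nu}|+C/N)$. The rows of $O^{\mathsf T}O'$ have norm at most one, and the entries of $M\xi'$ are bounded by one. So the flip changes $\ln\ell_M$ by at most $C$.

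Regard $O$ as the first $L$ columns of a Haar matrix in $SO(K)$. When $L=K$ this may require negating one column, at a cost $O(N\sqrt L)=o(LN)$. On $SO(K)$, a 1-Lipschitz function is sub-Gaussian with variance parameter $C/K$ [20, Sec. 4.4]. Combine this with Gaussian concentration and McDiarmid's inequality. For uniform $\xi$, each $\ln\ell_M$ is then sub-Gaussian with variance parameter $CLN$.

The expected largest absolute deviation among $e^{o(LN)}$ such variables is $o(LN)$. Conditioning on $\mathcal S$ at most doubles it, which proves the assertion.

Equations (10)–(12) now give, locally uniformly,

$$
L^{-1}\mathbb E\|R-m_N^q\,\mathrm{Id}\|^2\le C\epsilon^2+Cd\sqrt\Delta+o(1).
$$

Since $m_N$ is monotone with values in $[0,1]$, we have $\int_0^\infty\Delta\,dh\le\delta$. Integrate the last display, and let $N\to\infty$, $\delta\to0$ and $\epsilon\to0$, in this order. ∎

Because $\|O^{\mathsf T}O'\|\le\sqrt L$, Lemma 3 and (5) imply

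$$
e_N:=\partial_tF_N-m_N^q\,\partial_aF_N\longrightarrow0\quad\text{in }L^1\text{ on bounded sets}. \tag{13}
$$

### 3. The decoupled system

Let $\phi=\phi_H$ if $L=K$, and $\phi=\phi_G$ if $L$ is fixed. The next statement is an instance of rotationally invariant denoising (compare [11]). We include a short proof.

**Lemma 4.** $F_N(0,a,h)\to\phi(a)+\psi(h)$ locally uniformly. In particular, $\phi$ is convex, nondecreasing and $\frac12$-Lipschitz.

*Proof.* Use the unconditioned prior. The cue contributes $\psi(h)$, and it remains to treat $X'$. Put $s=a/\alpha$.

The density $\ell$ of $X'$ depends only on its singular values. The function $(LN)^{-1}\ln\ell$ is Lipschitz in the empirical singular value distribution of $X'/\sqrt K$, for the Wasserstein-1 distance. This holds because $|\langle O,\cdot\rangle|$ is bounded by the nuclear norm.

That empirical distribution converges. For $L=K$ its symmetrized limit is $\rho_s$ [21], and for fixed $L$ its limit is $\delta_{\sqrt{1+s}}$. Let $\mathcal B$ be the ball of radius $\epsilon$ about the limit, and let $\mathbb P_0$ be the standard Gaussian law. Since $\mathbb E_0[\ell\mathbf 1_{\mathcal B}]\to1$, the Lipschitz property gives

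$$
\frac{\mathbb E\ln\ell}{LN}=-\frac{\ln\mathbb P_0(\mathcal B)}{LN}+O(\epsilon)+o(1).
$$

For $L=K$, the symmetrized distribution satisfies under $\mathbb P_0$ a large deviation principle with speed $K^2$ and rate $\frac12\int x^2d\rho-\Sigma(\rho)-\frac34$ [18, Sec. 5.5]. The chi-square tail of the second moment extends this principle to the Wasserstein-1 topology. At $\rho_s$ the rate equals $\phi_H(a)/\alpha$.

For fixed $L$, Cramér's theorem gives $S=X'^{\mathsf T}X'/K$ the speed $K$ and the rate $\frac12(\operatorname{tr}S-L-\ln\det S)$. At $S=(1+s)\mathrm{Id}$ the rate equals $L\phi_G(a)/\alpha$.

Letting $\epsilon\to0$ proves pointwise convergence. The remaining assertions follow from (5). ∎

### 4. Interpolation

We follow [6,12], using the conditioned prior. Let $\varrho:[0,1]\to[0,\infty)$ be smooth and nondecreasing. For $s\in[0,1]$, solve

$$
\dot a_s=\lambda m_s^q,\qquad \dot h_s=\varrho(m_s),\qquad m_s=m_N\big(\lambda(1-s),a_s,h_s\big),
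$$

starting in the square $[\epsilon,2\epsilon]\times[h+\epsilon,h+2\epsilon]$. The vector field has nonnegative divergence, so the flow is injective with Jacobian at least one. By (13), the average of $\int_0^1|e_N|\,ds$ over the initial conditions tends to zero. We choose initial conditions along which this integral tends to zero.

Along the path, $\frac d{ds}F_N=-\lambda e_N+\frac12m_s\varrho(m_s)$. Lemma 4 therefore gives

$$
F_N(\lambda,0,h)=\phi\Big(\lambda\int_0^1m_s^q\,ds\Big)+\psi\Big(h+\int_0^1\varrho(m_s)\,ds\Big)-\frac12\int_0^1m_s\varrho(m_s)\,ds+O(\epsilon)+o(1). \tag{14}
$$

Let $g(m)=\phi(\lambda m^q)$, which is convex, nondecreasing and Lipschitz. Let $\mathcal F$ denote the maximum in (1). By convex duality, $\psi(x)=\max_{0\le n\le1}[xn/2-\psi^*(n)]$ for $x\ge0$.

For the lower bound, let $n$ attain $\mathcal F$. Take $\varrho$ constant, with $\varrho/2$ a nonnegative subgradient of $g$ at $n$. Put $\bar m=\int_0^1 m_s\,ds$. By Jensen's inequality, the main terms in (14) are at least

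$$
g(\bar m)-\frac{\varrho\bar m}2+\psi(h+\varrho)\ge g(n)-\frac{\varrho n}2+\frac{(h+\varrho)n}2-\psi^*(n)=\mathcal F .
$$

For the upper bound, take a smooth, convex, nondecreasing $\tilde g$ within $\epsilon$ of $g$, and set $\varrho=2\tilde g'$. By Jensen's inequality and duality, the main terms in (14) are at most

$$
\max_{m,n\in[0,1]}\Big[g(m)+\tilde g'(m)(n-m)+\frac{hn}2-\psi^*(n)\Big]\le\mathcal F+2\epsilon .
$$

Letting $N\to\infty$ and then $\epsilon\to0$ proves Proposition 1. ∎

## Appendix B: The Hamiltonian determines the couplings

We prove Lemma 1 by the tangent-space method used for sums of squares in [22,23]. The special point on which we test the method allows $K$ to exceed $N$.

Work in the algebra $\mathbb R[x_1,\dots,x_N]/(x_1^2,\dots,x_N^2)$, and put $f_\mu=\sum_A\eta^\mu_Ax_A$. Knowing $H$ is the same as knowing $S(f)=\sum_\mu f_\mu^2$. For a form $g$ of degree $q$, let $g(B)$ denote its coefficient of $x_B$.

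*Claim.* For $f$ in a nonempty Zariski-open set, the $f_\mu$ are linearly independent and the following holds. If forms $g,h_\mu^A$ of degree $q$ satisfy $gx_A=\sum_\mu f_\mu h_\mu^A$ for all $A$, then

$$
g=\sum_\mu b_\mu f_\mu,\qquad h_\mu^A=b_\mu x_A+\sum_\nu c^A_{\mu\nu}f_\nu,
$$

with each matrix $c^A$ antisymmetric.

These expressions always solve the linear system, and for independent $f_\mu$ they form a space of dimension $K+D\binom K2$. By semicontinuity of rank, it suffices to verify the claim for one independent family.

Take $2q+1$ disjoint blocks of $\lfloor N/(2q+1)\rfloor$ neurons. In block $j$, mark $K$ distinct $q$-sets $A_{1j},\dots,A_{Kj}$. This is possible for large $N$, since $q\ge2$ and $K=O(N)$. Let $f_\mu=\sum_jx_{A_{\mu j}}$.

Given $B$, let $A$ contain one neuron from each of $q$ blocks that $B$ does not meet. The only possible marked subset of $A\cup B$ is $B$. Comparing coefficients of $x_{A\cup B}$ gives $g(B)=0$ if $B$ is unmarked, and $g(A_{\mu j})=h_\mu^A(A)$. The same $A$ can serve for any two values of $j$. Hence $g=\sum_\mu b_\mu f_\mu$.

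After subtracting $b_\mu x_A$ from $h^A_\mu$, it remains to solve $\sum_\mu f_\mu h_\mu=0$. Consider the coefficient of $x_{A_{\mu j}\cup B}$, where $B$ misses block $j$. It gives $h_\mu(B)=0$ for unmarked $B$, and $h_\mu(A_{\nu k})=-h_\nu(A_{\mu j})$ for $k\ne j$. There are at least three blocks, so $h_\mu(A_{\nu k})$ is independent of $k$ and antisymmetric in $\mu,\nu$. This proves the claim.

Now consider the set of $f$ for which some real $K$-tuple $\tilde f$ has $S(\tilde f)=S(f)$ but a different coupling matrix. This set is semialgebraic. Suppose it has positive measure. By semialgebraic choice and generic smoothness, it then contains an open set on which the claim holds and $\tilde f$ can be chosen as a $C^1$ function of $f$.

Differentiating $S(\tilde f)=S(f)$ gives $\operatorname{Im}dS_f\subset\operatorname{Im}dS_{\tilde f}$. The rank of $dS_f$ has its generic value $KD-\binom K2$, which is also its maximal value. The two images are therefore equal.

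Thus every $\tilde f_\mu x_A$ lies in $\operatorname{Im}dS_f$, and the claim gives $\tilde f=Mf$ for a $K\times K$ matrix $M$. It follows that

$$
\sum_{\mu,\nu}(M^{\mathsf T}M-\mathrm{Id})_{\mu\nu}f_\mu f_\nu=0 .
$$

By the claim again, the symmetric matrix $M^{\mathsf T}M-\mathrm{Id}$ is antisymmetric, so it vanishes. Then $f$ and $\tilde f$ have the same coupling matrix, a contradiction. The exceptional set has measure zero, and $\eta$ has a density. ∎
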